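\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assm}{Assumption}

\newcommand{\RCW}{\mathrm{RCW}}
\newcommand{\DCW}{\mathrm{DCW}}
\newcommand{\RSG}{\mathrm{RSG}}
\newcommand{\DSG}{\mathrm{DSG}}
\newcommand{\E}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Cost Comparison for Random and Deterministic Scans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
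A component-wise Markov chain can visit its $d$ blocks at random or in a fixed order. Kwon recently showed that, when cost is measured through the $L^2$ spectral gap, random scan is at most $2/(1-\lambda_0)$ times as expensive as any deterministic scan. Here $\lambda_0<1$ bounds the distance between each update and the corresponding Gibbs update.

We give a simpler proof of this theorem in its sharp form. One update can increase the squared distance to a fixed function by at most $1/(1-\lambda_0)$ times the Dirichlet energy of that function. For Gibbs updates this is the Pythagorean theorem, and in general it follows by completing a square. The comparison results from starting a sweep at $f$ and following its distance to a suitable multiple of $f$. We also shorten the proof of the reverse comparison and improve its constant by a factor that tends to two.
\end{abstract}

\section{Introduction}\label{sec:introduction}

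Consider sampling from a distribution $\Pi$ whose coordinates are grouped into $d$ blocks. Gibbs samplers, Metropolis-within-Gibbs algorithms and other component-wise Markov chains do so by changing a single block at each step. Under random scan that block is drawn uniformly, and under deterministic scan the blocks are swept in a prescribed order. One would like to know how much can be lost by choosing one rule over the other.

Precise answers are known for Gaussian targets \citep{RobertsSahu} and for two-block Gibbs samplers \citep{QinJones}. For general Gibbs samplers, one scan has a positive spectral gap exactly when all the others do \citep{CLM}, and the gaps are polynomially related \citep{GaitondeMossel}. These conclusions extend to reversible updates under a contraction condition \citep{KJQ}. Under the same condition, Kwon \citep{Kwon} obtained comparisons that are linear in the gaps. The purpose of this paper is to simplify their proofs.

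Let $K_j$ be a reversible update of block $j\in[d]=\{1,\ldots,d\}$, and let $P_j$ be the Gibbs update of that block. The random-scan and deterministic-scan component-wise kernels are
\begin{equation*}
P_{\RCW}=\frac1d\sum_{j=1}^dK_j,
\qquad
P_{\DCW}=K_d\cdots K_1.
\end{equation*}
Their gaps are $\eta_{\RCW}=1-\norm{P_{\RCW}-\Pi}$ and $\eta_{\DCW}=1-\norm{P_{\DCW}-\Pi}$, in the operator norm of $L^2(\Pi)$. For Gibbs samplers, where $K_j=P_j$, we use the subscripts $\RSG$ and $\DSG$. The contraction condition of \citep{KJQ} reads as follows.

\begin{assm}[Global block-wise contraction]\label{assm:gbc}
For some $\lambda_0\in[0,1)$, every $j\in[d]$ satisfies $\norm{K_j-P_j}\leq\lambda_0$.
\end{assm}

The main result of \citep{Kwon} is the next theorem.

\begin{theorem}[{Kwon \citep[Theorem~1.1]{Kwon}}]\label{thm:main}
Under Assumption~\ref{assm:gbc}, every ordering of the blocks satisfies
\begin{equation}\label{eq:main}
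\eta_{\RCW}\geq\frac{1-\lambda_0}{d}\,\frac{\eta_{\DCW}}{2-\eta_{\DCW}}
\geq\frac{1-\lambda_0}{2d}\,\eta_{\DCW}.
\end{equation}
\end{theorem}

Since a sweep consists of $d$ updates, the costs to be compared are $1/\eta_{\RCW}$ and $d/\eta_{\DCW}$. By~\eqref{eq:main}, the first is at most $2/(1-\lambda_0)$ times the second. Gaussian examples show that this constant is optimal \citep[Propositions~3.4 and~4.1]{Kwon}.

As Kwon points out, the Gibbs case is a quantum union bound, that is, an inequality for products of orthogonal projections. Sen \citep[Lemmas~2 and~3]{Sen} proved such a bound with the Pythagorean theorem, but his inequality gives only $\eta_{\RSG}\geq\eta_{\DSG}^2/d$. Linear dependence is due to Gao \citep{Gao}, and a version with a tunable parameter appears in \citep{KMW}. The shortest proof we know of is that of O'Donnell and Venkateswaran \citep{OV}, which gives exactly~\eqref{eq:main} for Gibbs updates. Anshu \citep{Anshu} compared their argument with Sen's and ascribed its advantage to the use of fidelity in place of Euclidean distance.

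The proofs in \citep{OV} and \citep{Kwon} have the same structure. Each follows two quantities along a sweep started at a function $f$, namely the squared norm of the iterate and its overlap with $f$. One Cauchy--Schwarz inequality links their increments at each step, and another links the two telescoping sums. The outcome is a nonlinear inequality in the total loss of squared norm, which is then rearranged into the desired bound.

Our observation is that Euclidean distance alone gives the sharp result, provided it is measured from the right point. Put $\rho=1-\eta_{\DCW}$, take $f$ centered with norm one, and consider the point $(1+\rho)f$. The sweep starts at distance $\rho$ from this point. It ends in the ball of radius $\rho$ about the origin, and hence at distance at least one. The squared distance therefore grows by at least $1-\rho^2$. On the other hand, the growth at each step is bounded by a Dirichlet form that does not involve the iterate (Lemma~\ref{lem:step}). Adding these $d$ bounds gives the constant in~\eqref{eq:main} directly. Only one quantity is followed, so there are no sums to link and no nonlinear inequality to rearrange.

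For projections, the one-step bound is the induction step in Sen's proof, where the distance is measured from $f$ itself. Following the squared distance to an arbitrary comparison vector is also a standard device in online learning, for instance in the analysis of the Widrow--Hoff rule \citep{CLW}. Our contribution is the choice of the point $(1+\rho)f$, together with the form of the one-step bound that covers all reversible updates with the optimal constant.

A special case of the same computation leads to the reverse comparison.

\begin{theorem}\label{thm:reverse}
Under Assumption~\ref{assm:gbc}, every ordering of the blocks satisfies
\begin{equation}\label{eq:reverse}
\eta_{\DCW}\geq\frac{1-\lambda_0}{2+(1+\lambda_0)^2(d-1)}\,\eta_{\RCW}
\geq\frac{1-\lambda_0}{4d}\,\eta_{\RCW}.
\end{equation}
\end{theorem}

This implies \citep[Theorem~1.2]{Kwon}, where the two denominators are $4/d+2(1+\lambda_0)^2(d-1)$ and $8d$. Indeed, the first of these exceeds ours by at least $4/d+d-3\geq1$. For Gibbs updates, a bound of the same order follows from the detectability lemma \citep{AAV}. In this direction we keep the strategy of \citep{KJQ,Kwon} and only streamline the estimates.

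Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:gibbs} shows the idea for Gibbs samplers. Section~\ref{sec:general}, which does not depend on Section~\ref{sec:gibbs}, contains the complete proofs of both theorems. Section~\ref{sec:discussion} comments on their relation to the earlier arguments.

\section{Notation and problem setup}\label{sec:setup}

Our setting is that of \citep{KJQ,Kwon}. The target $\Pi$ is a probability measure on a product of $d\geq2$ Polish spaces. We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm of the real space $L^2(\Pi)$, and also regard $\Pi$ as the operator $f\mapsto\int f\,d\Pi$. For self-adjoint operators, $A\preceq B$ means that $B-A$ is positive semidefinite. Let
\begin{equation*}
S=\{f\in L^2(\Pi):\Pi f=0,\ \norm f=1\},
\end{equation*}
which we assume to be nonempty. A $\Pi$-invariant Markov kernel $K$ acts on $L^2(\Pi)$ as a contraction that preserves means, and its gap satisfies $1-\eta_K=\sup_{f\in S}\norm{Kf}$. If $K$ is reversible, it is self-adjoint, and then also
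\begin{equation}\label{eq:rayleigh}
1-\eta_K=\sup_{f\in S}|\ip f{Kf}|.
\end{equation}

The Gibbs update $P_j$ takes the conditional expectation given all blocks other than $j$, so it is an orthogonal projection. The update $K_j$ keeps those blocks fixed and moves block $j$ by a kernel that is reversible for its conditional distribution. In particular, $K_j$ and $P_{\RCW}$ are reversible for $\Pi$. The labels of the blocks are arbitrary, so it suffices to treat the product $K_d\cdots K_1$.

Define $A_j=I-K_j$ and the Dirichlet forms $\E_j(f,g)=\ip f{A_jg}$ and $\E_j(f)=\E_j(f,f)$. Then
\begin{equation}\label{eq:average}
\frac1d\sum_{j=1}^d\E_j(f)=1-\ip f{P_{\RCW}f},
\qquad f\in S.
\end{equation}
Because $P_j\succeq0$, Assumption~\ref{assm:gbc} gives $K_j\succeq K_j-P_j\succeq-\lambda_0I$. Thus
\begin{equation}\label{eq:range}
-\lambda_0I\preceq K_j\preceq I,
\qquad j\in[d],
\end{equation}
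and this is our only use of the assumption. The spectrum of $A_j$ lies in $[0,1+\lambda_0]$, where $t^2\leq(1+\lambda_0)t$. Consequently,
\begin{equation}\label{eq:square}
\norm{A_ju}^2\leq(1+\lambda_0)\,\E_j(u),
\qquad u\in L^2(\Pi).
\end{equation}

\section{Gibbs samplers}\label{sec:gibbs}

The argument is easiest to see for projections, so we begin with a direct proof of the case $\lambda_0=0$ of Theorem~\ref{thm:main}.

\begin{corollary}[Gibbs case]\label{cor:gibbs}
Every ordering of the blocks satisfies $d\,\eta_{\RSG}\geq\eta_{\DSG}/(2-\eta_{\DSG})$.
\end{corollary}

\begin{proof}
For all $u$ and $g$, the Pythagorean theorem gives
\begin{equation}\label{eq:pythagoras}
\norm{P_ju-g}^2=\norm{P_j(u-g)}^2+\norm{g-P_jg}^2\leq\norm{u-g}^2+\E_j(g).
\end{equation}
Let $f\in S$, $\rho=1-\eta_{\DSG}$ and $g=(1+\rho)f$. Then $\norm{f-g}=\rho$ and $\norm{P_{\DSG}f-g}\geq(1+\rho)-\rho=1$. Applying~\eqref{eq:pythagoras} at each step of the sweep yields $1\leq\rho^2+(1+\rho)^2\sum_j\E_j(f)$, that is,
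\begin{equation*}
\sum_{j=1}^d\E_j(f)\geq\frac{1-\rho}{1+\rho}.
\end{equation*}
Since $P_{\RSG}\succeq0$, the claim follows from~\eqref{eq:rayleigh} and~\eqref{eq:average}.
\end{proof}

\begin{remark}
With $g=tf$ and $t\geq1$, the same argument gives
\begin{equation*}
\sum_{j=1}^d\E_j(f)\geq\frac{(t-\rho)^2-(t-1)^2}{t^2}.
\end{equation*}
Sen's choice $t=1$ makes the right side $(1-\rho)^2$, whereas the maximum is at $t=1+\rho$. The gain has a simple cause. A move of length $\eta$ directly away from $g$ adds $\eta^2$ to the squared distance if it starts at $g$, but more than $2\eta$ if it starts at distance one.
\end{remark}

\begin{remark}
The computation applies to any unit vector $f$ and any orthogonal projections on a real or complex Hilbert space, with $\rho=\norm{P_d\cdots P_1f}$. If $L=\sum_j\norm{f-P_jf}^2\leq1$, it gives $\rho\geq(1-L)/(1+L)$, or equivalently $1-\rho^2\leq4L/(1+L)^2$. This is the refined quantum union bound of \citep{OV} for pure states.
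\end{remark}

\section{General component-wise algorithms}\label{sec:general}

Throughout this section, the $K_j$ are reversible updates satisfying~\eqref{eq:range}, and $\varepsilon=1-\lambda_0>0$.

\subsection{From deterministic scan to random scan}

The following lemma takes the place of~\eqref{eq:pythagoras}.

\begin{lemma}\label{lem:step}
For all $u,g\in L^2(\Pi)$ and $j\in[d]$,
\begin{equation*}
\norm{K_ju-g}^2\leq\norm{u-g}^2+\frac{\E_j(g)}{\varepsilon}.
\end{equation*}
\end{lemma}

\begin{proof}
Write $K_ju-g=(u-g)-A_ju$, expand, and use~\eqref{eq:square}:
\begin{equation}\label{eq:step}
\begin{aligned}
\norm{K_ju-g}^2-\norm{u-g}^2
&=2\E_j(g,u)-2\E_j(u)+\norm{A_ju}^2\\
&\leq2\E_j(g,u)-\varepsilon\,\E_j(u).
\end{aligned}
\end{equation}
The last expression equals $\{\E_j(g)-\E_j(g-\varepsilon u)\}/\varepsilon$, and $\E_j(g-\varepsilon u)\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
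Let $f\in S$, $\rho=1-\eta_{\DCW}$ and $g=(1+\rho)f$. Since $\norm g=1+\rho$ and $\norm{P_{\DCW}f}\leq\rho$, the triangle inequality and $d$ applications of Lemma~\ref{lem:step} give
\begin{equation}\label{eq:sweep}
1\leq\norm{P_{\DCW}f-g}^2
\leq\norm{f-g}^2+\frac1\varepsilon\sum_{j=1}^d\E_j(g)
=\rho^2+\frac{(1+\rho)^2}{\varepsilon}\sum_{j=1}^d\E_j(f).
\end{equation}
By~\eqref{eq:average}, this says that
\begin{equation*}
\ip f{P_{\RCW}f}\leq1-c,
\qquad
c=\frac\varepsilon d\,\frac{1-\rho}{1+\rho}
=\frac{1-\lambda_0}{d}\,\frac{\eta_{\DCW}}{2-\eta_{\DCW}}.
\end{equation*}
Also $\ip f{P_{\RCW}f}\geq-\lambda_0\geq-(1-c)$, by~\eqref{eq:range} and $c\leq\varepsilon$. Hence $\eta_{\RCW}\geq c$ by~\eqref{eq:rayleigh}. The remaining inequality in~\eqref{eq:main} holds because $\eta_{\DCW}\geq0$.
\end{proof}

\subsection{From random scan to deterministic scan}

As in \citep{KJQ,Kwon}, we bound each $\E_j(f)$ by the loss of squared norm over a sweep. Working with the seminorm $\E_j^{1/2}$ merges the intermediate estimates into one.

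\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
Let $s=1+\lambda_0$. For $f\in S$, put $u_0=f$, $u_j=K_ju_{j-1}$ and $a_j=\E_j(u_{j-1})^{1/2}$. Summing~\eqref{eq:step} along the sweep with $g=0$ gives
\begin{equation*}
\varepsilon\sum_{i=1}^da_i^2\leq1-\norm{P_{\DCW}f}^2.
\end{equation*}
We have $f=u_{j-1}+\sum_{i<j}A_iu_{i-1}$, and $\E_j(A_iu_{i-1})\leq s\norm{A_iu_{i-1}}^2\leq s^2a_i^2$ by~\eqref{eq:range} and~\eqref{eq:square}. The triangle inequality for $\E_j^{1/2}$, followed by the Cauchy--Schwarz inequality, therefore yields
\begin{equation*}
\E_j(f)\leq\Bigl(a_j+s\sum_{i<j}a_i\Bigr)^2
\leq\frac{1+s^2(j-1)}{\varepsilon}\bigl(1-\norm{P_{\DCW}f}^2\bigr).
\end{equation*}
By~\eqref{eq:rayleigh} and~\eqref{eq:average}, the average of the left side over $j$ is at least $\eta_{\RCW}$. Thus
\begin{equation*}
\eta_{\RCW}\leq\frac{2+s^2(d-1)}{2\varepsilon}\bigl(1-\norm{P_{\DCW}f}^2\bigr).
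\end{equation*}
The infimum of the last factor over $f\in S$ is $1-(1-\eta_{\DCW})^2\leq2\eta_{\DCW}$. Together with $2+s^2(d-1)\leq4d$, this proves~\eqref{eq:reverse}.
\end{proof}

\subsection{Positive semidefinite local updates}

Positive semidefinite updates satisfy~\eqref{eq:range} with $\lambda_0=0$, whether or not Assumption~\ref{assm:gbc} holds. Both proofs therefore apply to them unchanged.

\begin{corollary}\label{cor:positive}
If all the $K_j$ are reversible and positive semidefinite, then every ordering of the blocks satisfies
\begin{equation*}
\frac{\eta_{\DCW}}{d(2-\eta_{\DCW})}\leq\eta_{\RCW}\leq(d+1)\,\eta_{\DCW}.
\end{equation*}
\end{corollary}

The lower bound is \citep[Corollary~5.2]{Kwon}.

\section{Discussion}\label{sec:discussion}

Two routine steps are common to our proof of Theorem~\ref{thm:main} and the original one. The spectral estimate~\eqref{eq:square} is equivalent to an inequality in \citep[Lemma~5.1]{Kwon}, and the negative spectrum of $P_{\RCW}$ is handled in the same way. We obtain both without the identities $K_jP_j=P_jK_j=P_j$ or the associated decomposition of $L^2(\Pi)$. The main simplification lies between these steps, where Lemma~\ref{lem:step} and the single line~\eqref{eq:sweep} replace the whole analysis of the sweep.

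No information is lost in this replacement. Put $Q=1-\norm{P_{\DCW}f}^2$ and $L=\varepsilon^{-1}\sum_j\E_j(f)$. Iterating Lemma~\ref{lem:step} with $g=tf$ gives $2t(1-\ip f{P_{\DCW}f})\leq Q+t^2L$ for every $t>0$. Optimizing over $t$ returns the inequality $1-\ip f{P_{\DCW}f}\leq\sqrt{QL}$ at the center of Kwon's proof. The point of~\eqref{eq:sweep} is that one value of $t$, the same for every $f$, is enough.

The proofs never refer to the product structure of the state space. Both theorems thus hold for any $\Pi$-reversible kernels whose spectra lie in $[-\lambda_0,1]$. The constant $2/(1-\lambda_0)$ from Theorem~\ref{thm:main} and the order of the bound in Theorem~\ref{thm:reverse} are optimal by the examples in \citep[Sections~3 and~4]{Kwon}. We do not claim that the numerical constant in Theorem~\ref{thm:reverse} is optimal.

\paragraph{Use of generative AI.}
This paper was written by an AI system. Its proofs have not been checked by a proof assistant.

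\begingroup
\small
\begin{thebibliography}{99}

\bibitem{Anshu}
A.~Anshu.
\newblock Quantum union bound.
\newblock Note, March 2021.
\newblock \url{https://anuraganshu.seas.harvard.edu/files/anshu/files/union_bound.pdf}.

\bibitem{AAV}
A.~Anshu, I.~Arad, and T.~Vidick.
\newblock Simple proof of the detectability lemma and spectral gap amplification.
\newblock \emph{Physical Review B}, 93:205142, 2016.

\bibitem{CLW}
N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth.
\newblock Worst-case quadratic loss bounds for a generalization of the Widrow--Hoff rule.
\newblock In \emph{Conference on Computational Learning Theory}, pages 429--438, 1993.

\bibitem{CLM}
I.~Chlebicka, K.~{\L}atuszy\'nski, and B.~Miasojedow.
\newblock Solidarity of Gibbs samplers: the spectral gap.
\newblock \emph{Annals of Applied Probability}, 35, 2025. arXiv:2304.02109.

\bibitem{GaitondeMossel}
J.~Gaitonde and E.~Mossel.
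\newblock Comparison theorems for the mixing times of systematic and random scan dynamics.
\newblock arXiv preprint, 2024.

\bibitem{Gao}
J.~Gao.
\newblock Quantum union bounds for sequential projective measurements.
\newblock \emph{Physical Review A}, 92:052331, 2015.

\bibitem{KMW}
S.~Khabbazi Oskouei, S.~Mancini, and M.~M. Wilde.
\newblock Union bound for quantum information processing.
\newblock \emph{Proceedings of the Royal Society A}, 475:20180612, 2019.

\bibitem{Kwon}
Y.~Kwon.
\newblock Cost comparisons for random and deterministic scans in component-wise Markov chains.
\newblock arXiv:2610.01121, 2026.

\bibitem{KJQ}
Y.~Kwon, G.~Jones, and Q.~Qin.
\newblock Solidarity of spectral gaps for component-wise Markov chains.
\newblock arXiv:2604.23229, 2026.

\bibitem{OV}
R.~O'Donnell and R.~Venkateswaran.
\newblock The quantum union bound made easy.
\newblock In \emph{Symposium on Simplicity in Algorithms}, 2022. arXiv:2103.07827.

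\bibitem{QinJones}
Q.~Qin and G.~L. Jones.
\newblock Convergence rates of two-component MCMC samplers.
\newblock \emph{Bernoulli}, 28, 2022. arXiv:2006.14801.

\bibitem{RobertsSahu}
G.~O. Roberts and S.~K. Sahu.
\newblock Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler.
\newblock \emph{Journal of the Royal Statistical Society, Series B}, 59:291--317, 1997.

\bibitem{Sen}
P.~Sen.
\newblock Achieving the Han--Kobayashi inner bound for the quantum interference channel by sequential decoding.
\newblock arXiv:1109.0802, 2011.

\end{thebibliography}
\endgroup

\end{document}
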